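# Minimax Structured Variational Inference for Sparse Dynamic Latent Space Models of Bounded Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study structured mean-field (SMF) variational inference for dynamic latent space models with $n$ nodes and $T$ time points. Zhao, Bhattacharya, Pati and Mallick (2024) proved a minimax lower bound over latent trajectories of total variation at most $L$. Their variational upper bound carries a logarithmic factor and requires dense networks, a known latent dimension and uniformly small steps. We show that the restriction on the steps cannot be dropped under their Gaussian random walk prior, since one jump can make the variational risk polynomially suboptimal. We then construct a conditionally Gaussian prior, with a location fitted by the variational objective, under which SMF attains the squared error rate
$$
\frac1{nT\rho}+\min\Big\{\Big(\frac{L}{n^2T\rho}\Big)^{2/3},\ \frac1{n\rho},\ 1\Big\}
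$$
over all bounded trajectories of total variation at most $L$, where $\rho$ is the edge density. A matching lower bound shows that this is the minimax rate in every fixed dimension. The result is nonasymptotic, has no logarithmic factor, and covers the ordinary likelihood as well as fractional ones. The procedure adapts to $L$, $\rho$ and the latent dimension.

## 1. Introduction

Networks recorded repeatedly on the same nodes are often described by latent space models (Hoff et al., 2002), in which each node has a Euclidean position that changes over time (Sarkar and Moore, 2005; Sewell and Chen, 2015). Variational methods make these models practical for large networks (Loyal and Chen, 2023; Zhao et al., 2024). This article asks whether they can do so without any loss in the rate of estimation.

Let $Y_{ijt}$ be the edge variable from node $i$ to node $j\ne i$ at time $t$. The edge variables are independent, and the law of $Y_{ijt}$ is determined by
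$$
\theta_{ijt}=\beta+x_{it}'x_{jt},\qquad x_{it}\in\mathbb R^d. \tag{1}
$$
Write $X=(x_{it})$ and $\theta=\theta(\beta,X)$. Following Zhao et al. (2024), we measure movement by total variation:
$$
L_i(X)=\sum_{t=2}^T\|x_{it}-x_{i,t-1}\|,\qquad \mathrm{PWD}(L)=\Big\{X:\sum_{i=1}^nL_i(X)\le L\Big\}.
$$

Zhao et al. (2024, Theorem 2) showed that the minimax mean squared error over $\mathrm{PWD}(L)$ is at least of order $\min\{L^{2/3}n^{-4/3}T^{-2/3},1/n\}+1/(nT)$. They placed a Gaussian random walk prior on each trajectory and used the SMF family, which factorizes over nodes but not over time. Their main result, Theorem 8, bounds the variational risk by a multiple of
$$
\frac{L^{2/3}}{n^{4/3}T^{2/3}}+\frac{\log(nT)}{nT}. \tag{2}
$$
It assumes a zero intercept, a known $d$, a likelihood power $\alpha<1$, and the homogeneity condition
$$
\|x^*_{it}-x^*_{i,t-1}\|\le C_0L/(nT)\quad\text{for all } i,t. \tag{3}
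$$
Thus the lower bound concerns a bounded variation class, while the upper bound concerns a much smaller Lipschitz class. The two bounds also differ by a logarithm for small $L$, and by a power when $L\gg T\sqrt n$. Sparse networks and unknown dimension were left open in that paper.

Related results have similar restrictions. Loyal (2024) bounds the fractional variational risk of spline priors for dense networks with Lipschitz trajectories and known dimension. Loyal (2025) treats a Gibbs posterior under a loss that is uniform in time, assuming uniformly small steps and $T=O(\log n)$. Both bounds keep the logarithm in (2). Zhao et al. (2022) allow abrupt changes through shrinkage priors on the increments, and obtain posterior rates for piecewise constant factors that are optimal up to logarithms. We know of no earlier result that attains the minimax rate over $\mathrm{PWD}(L)$.

We keep the SMF factorization and change the prior in two ways. First, each increment receives its own variance, and the prior cost of a large variance depends on the dyadic level of the time point. This builds on the adaptive partitions of Birman and Solomjak (1967) and the level-dependent coding of Birgé and Massart (2000). Ročková and Rousseau (2021) study locally adaptive priors in univariate regression. Second, the location of each random walk and the dimension are chosen by a penalized evidence lower bound (ELBO). General theory for such choices is given by Chérief-Abdellatif (2019), Zhang and Gao (2020) and Ohn and Lin (2024). Here at least $nd$ continuous hyperparameters are fitted, and we must show that they cost no logarithm even when the latent positions are rank deficient.

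Our contributions are the following.

1. We prove that SMF with the new prior attains the minimax rate over all of $\mathrm{PWD}(L)$, for every $L\ge0$, without (3) and without a logarithmic factor (Theorem 3). The theorem includes $\alpha=1$, an unknown intercept and an unknown dimension.
2. We determine the minimax rate for sparse networks, down to edge density $1/(nT)$, and attain it without knowing the density (Theorem 1 and Corollary 4).
3. We show that a change of procedure is necessary. Under the Gaussian random walk prior, with any hyperpriors, the bound (2) is false without (3) (Theorem 2).

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors, matrices and arrays. The largest absolute entry, the operator norm and the nuclear norm are $\|\cdot\|_\infty$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. Arrays such as $\theta$ have $N=n(n-1)T$ entries, with $n\ge2$ and $T\ge1$. Expectation over the data is $\mathbb E$, and expectation under a distribution $q$ is $E_q$. Unless stated otherwise, the positive constants $c,C$ depend only on the bound $B$ and the power $\alpha$ introduced below.

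## 2. Risk Bounds for Dynamic Latent Space Models

We first fix the model and identify the target rate. We then show that Gaussian random walk priors miss it.

### 2.1 Modeling Framework

We treat two likelihoods together.

- **Gaussian.** $Y_{ijt}\sim\mathcal N(\theta_{ijt},\sigma^2)$ with $\sigma$ known. Put $\rho=\sigma^{-2}$ and $\beta_0=0$.
- **Bernoulli.** $Y_{ijt}\sim\mathrm{Bernoulli}\{1/(1+e^{-\theta_{ijt}})\}$. Here $\rho\in(0,1]$ is the order of the edge density, and $\beta_0=\log\rho$. We treat $\rho$ as given until Corollary 4.

Fix $B\ge1$ and define
$$
\mathcal A_b=\Big\{(\beta,X):|\beta-\beta_0|\le B,\ \max_{i,t}\|x_{it}\|\le B+b\Big\},\qquad b=0,1,2.
$$
The true parameter $(\beta^*,X^*)$ lies in $\mathcal A_0$ and has latent dimension $d_*$. No condition is placed on the singular values of the latent position matrices. The loss is
$$
\mathcal L(\theta,\theta^*)=N^{-1}\|\theta-\theta^*\|^2 .
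$$

Let $Z$ be the score at the truth: $Z=\rho(Y-\theta^*)$ in the Gaussian case and $Z=Y-\mathbb EY$ in the Bernoulli case. Then
$$
\log\frac{p_{\theta^*+v}(Y)}{p_{\theta^*}(Y)}=\langle Z,v\rangle-\psi(v),\qquad \psi(v)=\mathrm{KL}(P_{\theta^*}\|P_{\theta^*+v}), \tag{4}
$$
and $\psi$ is convex with $\psi(0)=0$. There are constants $0<c_1\le1\le C_1$, depending only on $B$, such that
$$
c_1\rho\|v\|^2\le\psi(v)\le C_1\rho\|v\|^2\qquad\text{if }\|v\|_\infty\le 2B+2(B+2)^2. \tag{5}
$$
Indeed, $\psi(v)=\rho\|v\|^2/2$ in the Gaussian case. In the Bernoulli case (5) follows from Taylor's theorem, because $\rho e^y/(1+\rho e^y)^2\asymp\rho$ for bounded $y$. The range in (5) includes $v=\theta(\beta,X)-\theta^*$ for every $(\beta,X)\in\mathcal A_2$.

### 2.2 Lower Bounds to the Risk

Let $\Theta(L)=\{(\beta,X)\in\mathcal A_0:X\in\mathrm{PWD}(L)\}$ in dimension $d_*$, and set
$$
\epsilon^2(L)=\frac1{nT\rho}+\min\Big\{\Big(\frac{L}{n^2T\rho}\Big)^{2/3},\ \frac1{n\rho},\ 1\Big\}.
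$$

**Theorem 1 (Minimax lower bound).** *For either likelihood, any $d_*\ge1$, any $L\ge0$ and $nT\rho\ge1$,*
$$
\inf_{\hat\theta}\ \sup_{(\beta^*,X^*)\in\Theta(L)}\mathbb E\,\mathcal L(\hat\theta,\theta^*)\ge c\,\epsilon^2(L).
$$
*This remains true if $\beta^*=\beta_0$ is known.*

For $\rho\asymp1$ this is the lower bound of Zhao et al. (2024). The dependence on $\rho$ is the only new part.

### 2.3 Variational Risk under Gaussian Random Walk Priors

The prior of Zhao et al. (2024) is
$$
x_{i1}\sim\mathcal N(0,\sigma_{0i}^2I_d),\qquad x_{it}\mid x_{i,t-1}\sim\mathcal N(x_{i,t-1},\tau_i^2I_d),
$$
with scales that are either common or nodewise. In their SMF family the trajectories are independent of each other and of the scales. Call a member of this family *stationary* if its ELBO is finite and each trajectory factor is optimal given the other factors. This includes the global optimizer and every fixed point of coordinate ascent.

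**Theorem 2 (Failure without homogeneity).** *Consider the Gaussian likelihood with $\sigma=1$, $d=1$, known intercept zero, $\alpha\in(0,1]$, $n\ge20$ and $1<t_0<T$. For all $i$, let $x_{it}^*=1$ for $t<t_0$ and $x^*_{it}=2$ for $t\ge t_0$, so that $X^*\in\mathrm{PWD}(n)$. Under the above prior with any hyperpriors on the scales, with probability at least $1-66/n^2$, every stationary $q$ satisfies*
$$
E_q\,\mathcal L(\theta,\theta^*)\ge c\min\{1/n,1/T\}.
$$

When $T=n$ the variational risk is at least $c/n$, whereas (2) and $\epsilon^2(n)$ are both of order $n^{-4/3}$. A transition variance large enough to follow the jump prevents smoothing at all other times. This is a variational counterpart of the failure of linear estimators over bounded variation classes (Donoho and Johnstone, 1998).

## 3. Structured Mean-field with a Multiscale Prior

### 3.1 The Multiscale Random Walk Prior

Let $H=\lceil\log_2T\rceil$. The *level* of $t\in\{2,\dots,T\}$ is the unique $\ell(t)\in\{0,\dots,H-1\}$ such that $t-1$ is an odd multiple of $2^{H-1-\ell(t)}$. At most $2^\ell$ time points have level $\ell$.

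Fix a dimension $d\le nT\rho$ and put
$$
\eta=\eta_d=\frac d{nT\rho}\le1 .
$$
A *scale configuration* is $\lambda=(K,s_2,\dots,s_T)$, where $K\in\{1,2,4,\dots\}$, $K\le1/\eta$ and $s_t\in\{0,1,2,\dots\}$. Its cost and prior probability are
$$
|\lambda|=4K+\sum_{t:\,s_t\ge1}\big\{s_t+(\ell(t)-\log_2K)_+\big\},\qquad \pi_d(\lambda)\propto e^{-2d|\lambda|}. \tag{6}
$$
Given $\lambda$, draw a path with $w_0=0$ and independent increments $w_t-w_{t-1}\sim\mathcal N(0,\tau_t^2I_d/d)$, where
$$
\tau_1^2=K\eta,\qquad
\tau_t^2=\begin{cases}4^{s_t}K\eta,& s_t\ge1,\\ \eta/T^2,& s_t=0,\end{cases}\qquad t\ge2. \tag{7}
$$
Let $\Pi_d$ be the law of $(W,\Lambda)=(w_{i\cdot},\lambda_i)_{i\le n}$ when nodes are drawn independently. The latent positions are $X=U+W$, where the *centre* $U=(u_{it})$ is a hyperparameter.

The variable $K$ is the temporal resolution of a node. A jump of size $\sqrt{K\eta}$ on the regular grid of about $K$ points adds only a constant to $|\lambda|$. Larger jumps, and jumps that must be placed more precisely, add the number of extra bits needed to describe them. This avoids paying $\log T$ for each jump.

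### 3.2 The Structured Mean-field Family

A *model* is a pair $m=(d,k)$ with $1\le d\le nT\rho$ and $k\in\{1,T\}$. If $k=1$, the centre is constant in time: $u_{it}=u_i$. If $k=T$, it is unrestricted. The centre therefore has $D_m=ndk$ coordinates. The case $k=T$ is needed only when the positions move so quickly that pooling over time does not help.

We use the SMF family
$$
q(W,\Lambda)=\prod_{i=1}^n\Big[q_i(w_{i\cdot})\,q(K_i)\prod_{t=2}^Tq(s_{it})\Big]. \tag{8}
$$
A candidate $(m,\beta,U,q)$ is *admissible* if $(\beta,U+W)\in\mathcal A_1$ almost surely under $q$. This corresponds to the truncation that Zhao et al. (2024) impose to obtain bounds in squared loss. For $\alpha\in(0,1]$ and $\kappa>0$, the penalized ELBO is
$$
\alpha E_q\log p_{\theta(\beta,U+W)}(Y)-\mathrm{KL}(q\|\Pi_d)-\kappa D_m. \tag{9}
$$
Take any measurable admissible candidate for which (9) is within $n$ of its supremum. We denote by $\hat q$ the resulting distribution of $\theta(\beta,U+W)$.

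### 3.3 Computation for SMF

With the other factors fixed, the optimal factor for node $i$ is proportional to
$$
\exp\Big\{\alpha\sum_t\sum_{j\ne i}E_{q_j}\log p(Y_{ijt},Y_{jit}\mid\beta,x_{it},x_{jt})-\frac d2\sum_tE_q(\tau_{it}^{-2})\|w_{it}-w_{i,t-1}\|^2\Big\},
$$
restricted to $\|x_{it}\|\le B+1$ at each $t$. This is a Markov chain, so the message passing scheme of Zhao et al. (2024) applies with a transition precision that depends on $t$. For the Gaussian likelihood without the restriction, all messages are Gaussian. Theorem 3(c) covers this case.

Each discrete factor in (8) is updated by exponentiating the expectation, under the other factors, of
$$
-2d|\lambda_i|-\frac d2\sum_t\big\{\log\tau_{it}^2+\tau_{it}^{-2}\|w_{it}-w_{i,t-1}\|^2\big\}.
$$
For $k=1$, with the law of $X$ held fixed, the update of the centre is $u_i\leftarrow E_qx_{i1}$.

### 3.4 Theoretical Results for SMF

Write $L_i=L_i(X^*)$ and $\eta_*=d_*/(nT\rho)$. The following is our main result.

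**Theorem 3 (Variational risk bound for SMF).** *Let $\alpha\in(0,1]$ and $B\ge1$. There is $\kappa_0=\kappa_0(\alpha,B)$ such that, for every $\kappa\ge\kappa_0$, the following holds with $C=C(\alpha,B,\kappa)$. Suppose the data follow either likelihood, $(\beta^*,X^*)\in\mathcal A_0$ and $\eta_*\le1$.*

*(a) For every $z\ge0$, with probability at least $1-3e^{-z}$,*
$$
E_{\hat q}\,\mathcal L(\theta,\theta^*)\le C\Big[\eta_*+\min\Big\{\frac1n\sum_{i=1}^n(L_i\eta_*)^{2/3},\ T\eta_*,\ 1\Big\}+\frac z{n^2T\rho}\Big]. \tag{10}
$$
*Consequently, for every $L\ge0$,*
$$
\sup_{(\beta^*,X^*)\in\Theta(L)}\mathbb E\,E_{\hat q}\,\mathcal L(\theta,\theta^*)\le C\,d_*\,\epsilon^2(L). \tag{11}
$$

*(b) If the model is fixed at $m=(d_*,1)$, so that the penalty plays no role, then (10) holds with $T\eta_*$ removed from the minimum.*

*(c) For the Gaussian likelihood with $\alpha<1$, admissibility may be dropped. Then (10) and part (b) hold with the entry $1$ removed from the minimum.*

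By Jensen's inequality, the variational mean $E_{\hat q}\theta$ satisfies the same bounds. Theorems 1 and 3 therefore identify $\epsilon^2(L)$ as the minimax rate in every fixed dimension, and one procedure attains it for all $L$ and $d_*$. The version in part (b) has no penalty to tune and is optimal whenever $L\le T\sqrt{n/\rho}$.

The theorem also holds with $\beta$ fixed at its true value. Taking $\beta^*=0$ and $\rho\asymp1$ gives the setting and loss of Zhao et al. (2024). There, (11) removes condition (3), removes the logarithm from (2), and caps the rate at $1/n$. The bound (10) is also nodewise. If only $n_0$ nodes move, its dynamic term is smaller than the worst case $(L\eta_*/n)^{2/3}$ by the factor $(n_0/n)^{1/3}$.

For binary networks, $\rho$ can be replaced by the observed edge density $\bar Y=N^{-1}\sum Y_{ijt}$.

**Corollary 4 (Unknown sparsity).** *Consider the Bernoulli likelihood with $\beta^*\le0$, $\max_{i,t}\|x_{it}^*\|\le B_0$, $X^*\in\mathrm{PWD}(L)$ and $nTe^{\beta^*}\ge d_*$. Let $\hat\rho$ be the smallest number of the form $2^{-j}$, $j\ge0$, that is at least $\max\{\bar Y,1/(nT)\}$. Run the procedure of Theorem 3(a) with $\rho=\hat\rho$ and $B=B_0^2+2$. Then $\mathbb E\,E_{\hat q}\mathcal L(\theta,\theta^*)\le Cd_*\epsilon^2(L)$, where $\epsilon^2(L)$ is evaluated at $\rho=e^{\beta^*}$.*

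In fixed dimension, the procedure is thus consistent when $nT\rho\to\infty$ and $L=o(n^2T\rho)$. The expected degree in a single snapshot may tend to zero.

If a fully Bayesian procedure is preferred, the centre and the intercept can be given priors.

**Corollary 5 (Fully Bayesian version).** *Under the assumptions of Theorem 3, fix $m=(d_*,1)$. Independently of $(W,\Lambda)$, let the $u_i$ be i.i.d. $\mathcal N(0,I_{d_*}/d_*)$ and let $\beta$ be uniform on $[\beta_0-B,\beta_0+B]$. Restrict the joint prior to $\mathcal A_1$. In (8), replace $q_i(w_{i\cdot})$ by $q_i(u_i,w_{i\cdot})$ and add a factor $q(\beta)$. If $\hat q$ maximizes the $\alpha$-ELBO to within $n$ over this family, or over any larger one, then*
$$
\mathbb E\,E_{\hat q}\,\mathcal L(\theta,\theta^*)\le C\Big[\eta_*\log(e/\eta_*)+\frac1n\sum_{i=1}^n(L_i\eta_*)^{2/3}\Big].
$$

This extends the rate (2) to the whole class, to sparse networks and to $\alpha=1$. It includes the exact posterior.

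## 4. Discussion

The SMF factorization costs nothing in rate over the full bounded variation class, provided that the prior adapts locally in time. Several questions remain.

As in Zhao et al. (2024), our upper bounds concern the optimum of the variational objective, here up to a tolerance. We do not prove that coordinate ascent reaches it. For binary data the objective uses the exact likelihood, not its tangent approximation. The constant $\kappa_0$ is not computed, and we do not claim that the dependence on a growing $d_*$ is sharp. Finally, the removal of the logarithm uses the fitted centre, and we have not removed it from Corollary 5.

## Appendix A

Throughout, $v=\theta(\beta,X)-\theta^*$ and $R=\rho\|v\|^2=N\rho\,\mathcal L(\theta,\theta^*)$. If $(\beta,X)$ and $(\beta,\tilde X)$ lie in $\mathcal A_2$ and have dimension $d$, then
$$
|x_{it}'x_{jt}-\tilde x_{it}'\tilde x_{jt}|\le(B+2)(\|x_{it}-\tilde x_{it}\|+\|x_{jt}-\tilde x_{jt}\|).
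$$
Since $n\rho=d/(T\eta_d)$, it follows that
$$
\rho\|\theta(\beta,X)-\theta(\beta,\tilde X)\|^2\le\frac{Cd}{T\eta_d}\sum_{i,t}\|x_{it}-\tilde x_{it}\|^2. \tag{A.1}
$$
Lemmas 9–12, on the prior and on suprema of random processes, are collected in Section A.6.

### A.1 Proof of Theorem 1

We use Assouad's method. Put $\eta=1/(nT\rho)$ and
$$
M=\max\Big\{1,\Big\lfloor\min\big\{(L^2/(n^2\eta))^{1/3},\,T,\,1/\eta\big\}\Big\rfloor\Big\},\qquad h=\sqrt{M\eta}\le1 .
$$
Then $h^2\asymp\epsilon^2(L)$. Split $\{1,\dots,T\}$ into $M$ intervals of length at most $2T/M$, and set $\beta=\beta_0$.

Place $\lceil n/2\rceil$ anchor nodes at the unit vector $e_1$ at all times. Place each other node $i$ at $h\omega_{ib}e_1$ during interval $b$, where $\omega_{ib}\in\{0,1\}$. The total variation is zero if $M=1$, and otherwise it is at most $nMh\le L$. All these parameters therefore lie in $\Theta(L)$.

Flipping one $\omega_{ib}$ changes at most $4nT/M$ entries of $\theta$, each by at most $h$. By (5), the two laws $P,P'$ satisfy $\mathrm{KL}(P\|P')\le4C_1$. The inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009, Lemma 2.6) gives $\int\min(dP,dP')\ge c$.

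Let $S_{ib}$ be the set of $(i,j,t)$ with $j$ an anchor and $t$ in interval $b$. On $S_{ib}$ we have $\theta=h\omega_{ib}$. Since $y^2+(y-h)^2\ge h^2/2$ for all $y$, the expected squared error of any estimator on $S_{ib}$, averaged over uniform $\omega$, is at least $ch^2|S_{ib}|$. The sets $S_{ib}$ are disjoint, and their sizes sum to $\lfloor n/2\rfloor\lceil n/2\rceil T\ge N/4$. Summing proves the theorem. ∎

### A.2 Proof of Theorem 2

The sum $\sum_{i\ne j}Y_{ijt_0}^2$ has mean at most $17n^2$ and variance at most $66n^2$. We work on the event that it is at most $18n^2$, which has probability at least $1-66/n^2$.

For a stationary $q$, put
$$
m_{it}=E_qx_{it},\qquad h_{it}=\sum_{j\ne i}E_qx_{jt}^2,\qquad \mu_i=E_q\tau_i^{-2}.
$$
The optimal factor $q_i$ is Gaussian. For $1<t<T$, the $t$-th diagonal entry of its precision matrix is $2\alpha h_{it}+2\mu_i$, and its mean satisfies
$$
\mu_i(2m_{it}-m_{i,t-1}-m_{i,t+1})=\alpha\sum_{j\ne i}(Y_{ijt}+Y_{jit})m_{jt}-2\alpha h_{it}m_{it}. \tag{A.2}
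$$
Let $\mathcal R=E_q\|\theta-\theta^*\|^2$, and let $\varepsilon\le1/20$ be a small absolute constant. If $\mathcal R>\varepsilon^2n^2$ we are done, so suppose otherwise.

*The means are close to the truth.* Fix $t$ and let $b=x^*_{it}\in\{1,2\}$. Jensen's inequality gives $\sum_{i\ne j}(m_{it}m_{jt}-b^2)^2\le\varepsilon^2n^2$. Hence some $j$ has $\sum_{i\ne j}(m_{it}m_{jt}-b^2)^2\le\varepsilon^2n$, where the sum is over $i$. The set
$$
I_t=\{i\ne j:|m_{it}m_{jt}-b^2|\le\sqrt\varepsilon\}
$$
has at least $n-1-\varepsilon n\ge0.9n$ elements. On it, $m_{it}=(b^2/m_{jt})(1+e_i)$ with $|e_i|\le\sqrt\varepsilon$. By averaging again, some pair $i\ne i'$ in $I_t$ has $|m_{it}m_{i't}-b^2|\le2\varepsilon$. Therefore $|b^2/m_{jt}|=b+O(\sqrt\varepsilon)$, and for small $\varepsilon$,
$$
\big||m_{it}|-x^*_{it}\big|\le0.1\qquad\text{for all }i\in I_t. \tag{A.3}
$$
In particular, $h_{it}\ge\sum_{j\ne i}m_{jt}^2\ge n/2$ for every $i$. Also
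$$
\sum_ih_{it}E_qx_{it}^2=\sum_{i\ne j}E_q\theta_{ijt}^2\le34n^2 .
$$
Thus $\sum_iE_qx_{it}^2\le68n$, and so $h_{it}\le68n$ and $\sum_im_{it}^2\le68n$.

*The jump bounds the transition precision.* At $t=t_0$, the right side of (A.2), as a vector indexed by $i$, has norm at most $Cn^{3/2}$. Its entries are therefore at most $Cn$ in absolute value for at least $0.9n$ nodes. By (A.3), at least $0.7n$ nodes satisfy
$$
|2m_{it_0}-m_{i,t_0-1}-m_{i,t_0+1}|\ge3.8-1.1-2.1=0.6 .
$$
Hence $\mu_i\le Cn$ for at least $0.6n$ nodes. For these nodes and all $1<t<T$,
$$
\operatorname{Var}_q(x_{it})\ge(2\alpha h_{it}+2\mu_i)^{-1}\ge c/n .
$$
Independence across nodes gives $\operatorname{Var}_q(x_{it}x_{jt})\ge\operatorname{Var}_q(x_{it})m_{jt}^2$. Summing over $i,j,t$ yields $\mathcal R\ge cn(T-2)$. In both cases $\mathcal R\ge c\min\{n^2,nT\}$, and dividing by $N$ completes the proof. ∎

### A.3 Proof of Theorem 3

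The proof has three parts. We first show that fitting the centre costs only $O(D_m)$. We then show that the variational objective dominates the risk, even for $\alpha=1$. Finally we exhibit a candidate with a small objective.

**The cost of fitting the centre.** For a bounded set $\mathcal H$ of arrays, let $\omega(\mathcal H)=E\sup_{h\in\mathcal H}\langle G,h\rangle$ be its Gaussian width, where $G$ has independent standard normal entries.

**Lemma 6 (Local width).** *Fix a model $m$ and an array $W$. Let $\mathcal H$ consist of the differences $\theta(\beta,U+W)-\theta(\tilde\beta,\tilde U+W)$ of norm at most $r$, where $\beta,\tilde\beta\in\mathbb R$ and $U,\tilde U$ are centres of model $m$. Then $\omega(\mathcal H)\le Cr\sqrt{D_m}$ for an absolute constant $C$.*

*Proof.* Let $\mathrm{off}(M)$ be the matrix $M$ with its diagonal set to zero. Let $P$ be a diagonal matrix with independent Bernoulli$(1/2)$ diagonal entries. Then
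$$
\mathrm{off}(M)=4E\{PM(I-P)\},\qquad E\|PM(I-P)\|^2=\|\mathrm{off}(M)\|^2/4 .
$$
The rank of $PM(I-P)$ is at most that of $M$, so
$$
\|\mathrm{off}(M)\|_*\le2\sqrt{\operatorname{rank}M}\,\|\mathrm{off}(M)\|. \tag{A.4}
$$
Complete each slice $G_t$ to an $n\times n$ standard normal matrix.

If $k=T$, each slice of $h\in\mathcal H$ is $\mathrm{off}(M_t)$ with $\operatorname{rank}M_t\le2d+1$. By (A.4),
$$
\langle G,h\rangle\le2\sqrt{2d+1}\Big(\sum_t\|G_t\|_{\rm op}^2\Big)^{1/2}r .
$$
Lemma 12(a) bounds the expectation of the right side by $Cr\sqrt{ndT}$.

If $k=1$, regard $U$ and $W_t$ as $n\times d$ matrices. Put $\bar W=T^{-1}\sum_tW_t$, $W_t^\circ=W_t-\bar W$ and $\Delta=U-\tilde U$. Then $h=h^{(1)}+h^{(2)}$, where
$$
\begin{aligned}
h^{(1)}_t&=\mathrm{off}\big\{(\beta-\tilde\beta)\mathbf 1\mathbf 1'+(U+\bar W)(U+\bar W)'-(\tilde U+\bar W)(\tilde U+\bar W)'\big\},\\
h^{(2)}_t&=\mathrm{off}\big\{\Delta (W_t^{\circ})'+W_t^\circ\Delta'\big\}.
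\end{aligned}
$$
The first array is constant in $t$ and the second sums to zero over $t$. They are therefore orthogonal, and each has norm at most $r$. The second lies in a linear space $\mathcal S$ of dimension at most $nd$ that depends only on $W$. With $\bar G=T^{-1/2}\sum_tG_t$, (A.4) gives
$$
\langle G,h\rangle\le r\big(2\sqrt{2d+1}\,\|\bar G\|_{\rm op}+\|\mathrm{Proj}_{\mathcal S}G\|\big).
$$
The right side has expectation at most $Cr\sqrt{nd}$. ∎

The next lemma charges a divergence for $(W,\Lambda)$ only. Its proof bounds an integrated supremum of densities by a change of measure and Talagrand's inequality. This technique is due to Grünwald and Mehta (2019), extending Opper and Haussler (1999).

**Lemma 7 (Change of measure with a free centre).** *Fix a model $m$, numbers $a,\delta\in(0,1]$ and $z\ge0$, and a probability measure $\nu$ for $(W,\Lambda)$. With probability at least $1-e^{-z}$,*
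$$
E_Q\big[a\langle Z,v\rangle-\psi(av)-\delta R\big]\le\mathrm{KL}(Q_{W,\Lambda}\|\nu)+C_\delta D_m+z
$$
*simultaneously for all laws $Q$ of $(\beta,U,W,\Lambda)$ under which $U$ is a centre of model $m$ and $(\beta,U+W)\in\mathcal A_2$. Here $Q_{W,\Lambda}$ is the marginal law, and $C_\delta$ depends only on $\delta$ and $B$. For the Gaussian likelihood, the restriction to $\mathcal A_2$ may be replaced by $E_QR<\infty$.*

*Proof.* Write $D=D_m$. Fix $W$, and let $\mathcal V$ be the set of arrays $v$ obtained from the allowed $(\beta,U)$. Define
$$
\Phi(W)=\sup_{v\in\mathcal V}\big\{a\langle Z,v\rangle-\psi(av)-\delta\rho\|v\|^2\big\},\qquad\sup\emptyset=-\infty .
$$
This is jointly measurable in $(W,Y)$, since its strict upper level sets are projections of $\sigma$-compact sets. We claim that
$$
\mathbb Ee^{\Phi(W)}\le e^{C_\delta D}. \tag{A.5}
$$

For an integer $j\ge1$, let $\mathcal V_j=\{v\in\mathcal V:\rho\|v\|^2\le j\}$. Lemma 6 gives $\omega(\mathcal V_j-\mathcal V_j)\le C\sqrt{Dj/\rho}$. Let $\varepsilon\in(0,1]$. By Lemma 12(b), $\mathcal V_j$ is a union of at most $\exp(CD/\varepsilon^2)$ cells of diameter at most $\varepsilon\sqrt{j/\rho}$.

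Take a cell $\mathcal C$ and a point $v_0\in\mathcal C$. Put $\theta_0=\theta^*+av_0$ and $\mathcal H=a(\mathcal C-v_0)$, and let $Z_0$ be the score at $\theta_0$. By (4), applied at $\theta^*$ and then at $\theta_0$,
$$
\mathbb E\sup_{v\in\mathcal C}e^{a\langle Z,v\rangle-\psi(av)}
=E_{\theta_0}\sup_{h\in\mathcal H}\frac{p_{\theta_0+h}}{p_{\theta_0}}
\le E_{\theta_0}\exp\Big(\sup_{h\in\mathcal H}\langle Z_0,h\rangle\Big). \tag{A.6}
$$
In the Gaussian case, Lemma 12(c) bounds the logarithm of the right side by $C\sqrt{Dj}+\varepsilon^2j/2$.

In the Bernoulli case, the entries of $Z_0$ are independent under $P_{\theta_0}$, centered, bounded by one, and of variance at most $C\rho$. The allowed pairs $(\beta,U)$ form a set of diameter at most $2B+4$ in a space of dimension $D+1$, with norm $\max\{|\beta|,\max_{i,t}\|u_{it}\|\}$. On this set, $(\beta,U)\mapsto v$ is $C$-Lipschitz into $\|\cdot\|_\infty$. By the volume bound, $\mathcal H$ is covered by $(1+C/u)^{D+1}$ sup-norm balls of radius $u$, and by one ball when $u\ge C$. Lemma 12(d) then bounds the logarithm of the right side of (A.6) by $C(\sqrt{Dj}+D+\varepsilon^2j)$.

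Sum over the cells and use $\sqrt{Dj}\le D/\varepsilon^2+\varepsilon^2j$. In both cases, for some $C_2\ge1$,
$$
\mathbb E\sup_{v\in\mathcal V_j}e^{a\langle Z,v\rangle-\psi(av)}\le\exp\{C_2(D/\varepsilon^2+\varepsilon^2j)\}.
$$
Choose $\varepsilon^2=\delta/(2C_2)$ and split $\mathcal V$ into the shells $j-1\le\rho\|v\|^2\le j$. Then
$$
\mathbb Ee^{\Phi(W)}\le e^{2C_2^2D/\delta}\sum_{j\ge1}e^{-\delta(j-1)+\delta j/2},
$$
which proves (A.5).

By Fubini's theorem and Markov's inequality, $\log\int e^\Phi d\nu\le C_\delta D+z$ with probability at least $1-e^{-z}$. The lemma now follows from the Donsker–Varadhan inequality $E_Q\Phi\le\mathrm{KL}(Q_{W,\Lambda}\|\nu)+\log\int e^\Phi d\nu$. ∎

**The objective dominates the risk.** For a law $Q$ of $(\beta,U,W,\Lambda)$ in model $m$, set
$$
F(Q)=\alpha E_Q[\psi(v)-\langle Z,v\rangle]+\mathrm{KL}(Q_{W,\Lambda}\|\Pi_d).
$$
A candidate of Section 3.2 is such a law with $(\beta,U)$ deterministic. By (4), maximizing (9) is the same as minimizing $F(Q)+\kappa D_m$.

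**Lemma 8 (Lower bound on the objective).** *There are $c_*,C_*>0$, depending only on $\alpha$ and $B$, such that for every $z\ge0$, with probability at least $1-2e^{-z}$,*
$$
F(Q)\ge c_*E_QR-C_*(D_m+z)
$$
*for all models $m$ and all $Q$ supported on $\mathcal A_1$. For the Gaussian likelihood with $\alpha<1$, this holds for all $Q$ with $E_QR<\infty$.*

The proof uses two known devices. One is to perturb a fixed parameter in order to obtain a uniform bound (Audibert and Catoni, 2011). The other is to tilt the prior in order to reach $\alpha=1$ (Barron and Cover, 1991; Zhang, 2006).

*Proof.* First fix $m$. We may assume that the divergence in $F(Q)$ is finite. Let $\Pi_d^+$ be the prior obtained by replacing $\eta/T^2$ with $\eta/T$ in (7). With the norm $\|\cdot\|_{\lambda,+}$ of Section A.6, define
$$
J=J(W,\Lambda)=\sum_{i=1}^n\big\{d|\lambda_i|+\|w_{i\cdot}\|_{\lambda_i,+}^2\big\}.
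$$

*Step 1: a pointwise bound.* Apply Lemma 7 with $\nu=\Pi_d^+$, $a=c_1/(2C_1+2)$ and $\delta=a^2$. On the resulting event, take any point $(\beta,U,W,\Lambda)$ with $(\beta,U+W)\in\mathcal A_1$, and let $v,R,J$ refer to this point.

Let $\tilde Q$ be the law obtained by adding to each $w_{i\cdot}$ an independent perturbation $\xi_i$ from Lemma 10, built from $\gamma^+_{\lambda_i}$. Write $\tilde v,\tilde R$ for the perturbed quantities. The law $\tilde Q$ is supported on $\mathcal A_2$. The perturbations are centered and independent across nodes, and (1) involves only $i\ne j$. Hence $E_{\tilde Q}\tilde v=v$. By (A.1) and Lemmas 9 and 10,
$$
E_{\tilde Q}\tilde R\le R+Cd\sum_iK_i\le R+CJ,\qquad \mathrm{KL}(\tilde Q_{W,\Lambda}\|\Pi_d^+)\le CJ .
$$
Lemma 7 and (5) now give
$$
a\langle Z,v\rangle\le(C_1+1)a^2R+C(J+D_m)+z .
$$
Divide by $a$ and use (5) again. For some $C_3\ge1$, at every such point,
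$$
\psi(v)-\langle Z,v\rangle\ge\tfrac12c_1R-C_3(J+D_m+z). \tag{A.7}
$$

*Step 2: the prior controls $J$.* Suppose $\lambda$ has $p$ nonzero entries $s_t$. Under the prior given $\lambda$, the variable $\|w\|^2_{\lambda,+}$ is distributed as $\chi^2_{d(1+p)}+T^{-1}\chi^2_{d(T-1-p)}$, with independent terms. We have $Ee^{u\chi_1^2}\le e^{2u}$ for $0\le u\le1/4$, and $2+p\le|\lambda|$. Thus
$$
E\big[e^{\|w\|^2_{\lambda,+}/4}\mid\lambda\big]\le e^{d|\lambda|/2}.
$$
By Lemma 9,
$$
\int e^{J/4}d\Pi_d\le\Big(\sum_\lambda e^{8d-5d|\lambda|/4}\Big)^n\le e^{8nd}.
$$
In particular $E_QJ<\infty$, by the Donsker–Varadhan inequality. Let $\nu$ be the probability measure proportional to $e^{J/4}\Pi_d$. Then
$$
\mathrm{KL}(Q_{W,\Lambda}\|\nu)\le\mathrm{KL}(Q_{W,\Lambda}\|\Pi_d)-\tfrac14E_QJ+8nd .
$$
Apply Lemma 7 a second time, with this $\nu$, $a=\alpha$ and $\delta=\alpha c_1/(16C_3)$. Since $\psi(\alpha v)\le\alpha\psi(v)$, we obtain
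$$
F(Q)\ge\tfrac14E_QJ-\delta E_QR-C(D_m+z). \tag{A.8}
$$

*Step 3: combination.* Integrating (A.7) and dropping the nonnegative divergence gives
$$
F(Q)\ge\tfrac12\alpha c_1E_QR-C_3(E_QJ+D_m+z).
$$
Adding $4C_3$ times (A.8) cancels $E_QJ$ and leaves
$$
(1+4C_3)F(Q)\ge\tfrac14\alpha c_1E_QR-C(D_m+z).
$$

In the unrestricted Gaussian case with $\alpha<1$, we have $\alpha\psi(v)-\psi(\alpha v)=\alpha(1-\alpha)R/2$. The required bound then follows directly from Lemma 7 with $\nu=\Pi_d$, $a=\alpha$ and $\delta=\alpha(1-\alpha)/4$.

Finally, replace $z$ by $z+D_m$ for model $m$. Since $\sum_me^{-D_m}\le2\sum_{d\ge1}e^{-2d}<1$, a union bound makes the result uniform over models. ∎

**A candidate with a small objective.** Take $m^\circ=(d_*,1)$, $\beta=\beta^*$ and $u_i=x_{i1}^*$. Apply Lemma 11 to each true trajectory, with $d=d_*$ and $\eta=\eta_*$, to obtain $g_i$ and $\lambda_i$.

Let $Q^\circ$ put a point mass at $(\lambda_i)_{i\le n}$ and set $w_{it}=g_{it}-u_i+\xi_{it}$. Here the $\xi_i$ are independent perturbations from Lemma 10, built from $\gamma_{\lambda_i}$. This law belongs to the family (8). It is admissible because $\|x_{it}\|=\|g_{it}+\xi_{it}\|\le B+1$. By (A.1) and Lemmas 9–11,
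$$
E_{Q^\circ}R+\mathrm{KL}(Q^\circ_{W,\Lambda}\|\Pi_{d_*})+D_{m^\circ}\le Cd_*\sum_{i=1}^n\big\{1+(L_i^2/\eta_*)^{1/3}\big\}. \tag{A.9}
$$

A second candidate uses $m^\circ=(d_*,T)$, $\beta=\beta^*$, $U=X^*$, $\lambda_i=(1,0,\dots,0)$ and $w_{i\cdot}=\xi_i$. For it, the left side of (A.9) is at most $Cnd_*T$. Let $Q^\circ$ be whichever candidate makes the left side smaller, and call that value $\Gamma$. This choice does not depend on the data.

Put $\bar v=E_{Q^\circ}v$. By (4) and Markov's inequality, $-\langle Z,\bar v\rangle\le\psi(-\bar v)+z$ with probability at least $1-e^{-z}$. On this event, (5) and Jensen's inequality give $F(Q^\circ)\le C\Gamma+z$.

**Conclusion.** Set $\kappa_0=C_*$, and let $\hat Q$ and $\hat m$ be the selected candidate and model. By Lemma 8 and near optimality, with probability at least $1-3e^{-z}$,
$$
c_*E_{\hat Q}R\le F(\hat Q)+\kappa D_{\hat m}+C_*z\le F(Q^\circ)+\kappa D_{m^\circ}+n+C_*z\le C(\Gamma+z),
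$$
where $C$ now also depends on $\kappa$. Divide by $N\rho$, which is at least $n^2T\rho/2=nd_*/(2\eta_*)$. This gives (10) with the first two entries of the minimum. The third entry holds because the loss is bounded on $\mathcal A_1$.

Integrating over $z$ and using the concavity bound $n^{-1}\sum_iL_i^{2/3}\le(L/n)^{2/3}$ gives (11). For part (b), use only the first candidate. The penalty is then a constant, so we may take $\kappa=\kappa_0$. For part (c), use the last assertion of Lemma 8. Both candidates have $\beta=\beta^*$, so the proof also applies when the intercept is known. ∎

### A.4 Proof of Corollary 4

Put $\rho_*=e^{\beta^*}$, $y=nT\rho_*\ge1$ and $\bar p=\mathbb E\bar Y$. Then $\rho_*e^{-B_0^2}/2\le\bar p\le\rho_*e^{B_0^2}$. By Chernoff's inequality, the event $\Omega=\{\bar p/2\le\bar Y\le2\bar p\}$ fails with probability at most $2e^{-N\bar p/8}\le2e^{-cy}$.

On $\Omega$ we have $|\log\hat\rho-\beta^*|\le B_0^2+\log4\le B$. Hence $\hat\rho$ lies in a deterministic set of at most $3B+1$ values. Each such value $\rho$ is comparable to $\rho_*$, and the truth lies in the corresponding $\mathcal A_0$. If $d_*\le nT\rho$, then (11) applies to the procedure run with that fixed value. Otherwise $d_*/y\ge e^{-B}$, and the required bound holds because the loss is bounded. Summing over these values bounds the contribution of $\Omega$.

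On every outcome, $E_{\hat q}\mathcal L\le C\{1+\log^2(\hat\rho/\rho_*)\}$. Since $\hat\rho/\rho_*\ge1/y$ and $\mathbb E(\hat\rho/\rho_*)\le C$, we have $\mathbb E\log^4(\hat\rho/\rho_*)\le C+\log^4y$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most
$$
C(1+\log^2y)e^{-cy/2}\le C/y\le C\epsilon^2(L).\qquad∎
$$

### A.5 Proof of Corollary 5

Write $d=d_*$ and $\eta=\eta_*$. Up to a term not depending on $Q$, the negative ELBO is $F(Q)$ with its divergence replaced by the divergence of the joint law $Q$ from the unrestricted joint prior. Marginalization does not increase divergence, so this objective is at least $F(Q)$, and Lemma 8 applies. It remains to modify the first candidate of Section A.3.

Draw $u_i$ from its prior conditioned on $\|u_i-x_{i1}^*\|_\infty\le\sqrt{\eta/d}$. This event has prior probability at least $(2\eta/\pi)^{d/2}e^{-d(B+1)^2/2}$, so it adds at most $Cd\log(e/\eta)$ to the divergence for each node.

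Given $u_i$, set $w_{it}=g_{it}-u_i+\xi_{it}$ as before. The law of $X$ is unchanged. In Lemma 10 only the first increment of the shift changes, and this adds at most $d/2$ for each node.

Draw $\beta$ uniformly from an interval of length $\sqrt\eta$ that contains $\beta^*$ and lies in the support of its prior. This adds $\log(2B/\sqrt\eta)$ to the divergence. The new value of $E_{Q^\circ}R$ is at most twice the old value plus $2N\rho\eta\le2nd$.

The bound (A.9) therefore holds for the joint divergence, with the additional term $Cnd\log(e/\eta)$. The conclusion follows as in Section A.3. ∎

### A.6 Auxiliary Lemmas

**Lemma 9 (Prior probabilities of scales).** *We have $\sum_\lambda e^{-|\lambda|}\le1$ and $e^{-2d|\lambda|}\le\pi_d(\lambda)\le e^{8d-2d|\lambda|}$.*

*Proof.* For $K=2^r$,
$$
\sum_{t=2}^Te^{-(\ell(t)-r)_+}\le\sum_{\ell\ge0}2^\ell e^{-(\ell-r)_+}\le K+\frac K{1-2/e}\le5K .
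$$
The sum of $e^{-|\lambda|}$ over configurations with this $K$ is therefore
$$
e^{-4K}\prod_{t=2}^T\Big(1+\frac{e^{-(\ell(t)-r)_+}}{e-1}\Big)\le e^{-4K+5K/(e-1)}\le e^{-K}.
$$
Summing over $K$ proves the first claim. The configuration $(1,0,\dots,0)$ has cost $4$, so the normalizing constant in (6) lies in $[e^{-8d},1]$. ∎

Let $\gamma_\lambda$ be the Gaussian law of a path given $\lambda$. For a path $f$, with $f_0=0$, put
$$
\|f\|_\lambda^2=d\sum_{t=1}^T\|f_t-f_{t-1}\|^2/\tau_t^2 .
$$
Define $\gamma_\lambda^+$ and $\|f\|_{\lambda,+}$ in the same way, with $\eta/T^2$ replaced by $\eta/T$ in (7).

**Lemma 10 (Bounded perturbations).** *Let $\xi$ have the law $\gamma_\lambda$ conditioned on $\mathcal T=\{\max_t\|w_t\|_\infty\le\sqrt{K\eta/d}\}$. Then $E\xi=0$ and $\|\xi_t\|^2\le K\eta\le1$. For every path $f$,*
$$
\mathrm{KL}\big(\mathrm{law}(f+\xi)\,\|\,\gamma_\lambda\big)\le\tfrac12\|f\|_\lambda^2+Cd|\lambda|,
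$$
*where $C$ is absolute. The same holds for $\gamma_\lambda^+$ and $\|\cdot\|_{\lambda,+}$.*

*Proof.* The first two claims follow from symmetry and the definition of $\mathcal T$. Comparing Gaussian densities, the divergence equals
$$
\tfrac12E\big(\|f+\xi\|_\lambda^2-\|\xi\|_\lambda^2\big)-\log\gamma_\lambda(\mathcal T)=\tfrac12\|f\|_\lambda^2-\log\gamma_\lambda(\mathcal T).
$$

The $d$ coordinates of the path are independent. After division by $\sqrt{K\eta/d}$, each coordinate is the sum of two independent walks.

The first walk has steps of variance $4^{s_t}$ at $t=1$, where we set $s_1=0$, and at the times with $s_t\ge1$. From any point of $[-1/2,1/2]$, such a step lands in that interval with probability at least $2^{-s_t}(2\pi e)^{-1/2}$.

The second walk has the remaining steps, each of variance at most $1/T$ under either law. It stays in $[-1/2,1/2]$ with at least the probability that standard Brownian motion does so on $[0,1]$, which is a positive constant.

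Multiplying these bounds shows that $\mathcal T$ has probability at least $e^{-Cd|\lambda|}$ under either law. ∎

The partition in the next proof is that of Birman and Solomjak (1967). What we add is the bound on its cost under (6).

**Lemma 11 (Approximation of a trajectory).** *Let $f_1,\dots,f_T\in\mathbb R^d$ satisfy $\max_t\|f_t\|\le B$ and have total variation $V$. Put $A=(V^2/\eta)^{1/3}$. There are a scale configuration $\lambda$ and a path $g$, with $g_1=f_1$ and $\max_t\|g_t\|\le B$, such that*
$$
|\lambda|+\frac1d\|g-f_1\|_\lambda^2+\frac1{T\eta}\sum_{t=1}^T\|f_t-g_t\|^2\le C(1+A).
$$

*Proof.* If $A>1/\eta$, take $g\equiv f_1$ and $\lambda=(1,0,\dots,0)$. The left side is then at most $4+4B^2/\eta\le4+4B^2A$.

Otherwise, let $K=2^r$ be the largest power of two not exceeding $\max\{1,A\}$. Then $K\le1/\eta$ and $V\le3K^{3/2}\sqrt\eta$.

Extend $f$ to $\{1,\dots,2^H\}$ by its last value. For $0\le\ell\le H$, divide this set into $2^\ell$ consecutive blocks of equal length, called the blocks of level $\ell$. Let $V(I)$ be the variation of $f$ within a block $I$. Call a block of level $\ell$ *active* if $V(I)^2>2^\ell\eta$. The parent of an active block is active, and singletons are inactive. The maximal inactive blocks, or *leaves*, therefore form a partition, and their number is one more than the number of active blocks.

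The number $N_\ell$ of active blocks of level $\ell$ satisfies
$$
N_\ell\le\min\{2^\ell,\ V/\sqrt{2^\ell\eta}\}\le\min\{2^\ell,\ 3K2^{-(\ell-r)/2}\}.
$$
Using the first bound for $\ell\le r$ and the second for $\ell>r$ gives
$$
\sum_\ell N_\ell\{1+(\ell-r)_+\}\le CK. \tag{A.10}
$$

On each leaf, let $g$ equal the first value of $f$ there. A leaf of level $\ell$ contributes at most $2^{H-\ell}\cdot2^\ell\eta\le2T\eta$ to $\sum_t\|f_t-g_t\|^2$. By (A.10), this sum is at most $CKT\eta$.

Let $\mathcal J$ be the set of $t\in\{2,\dots,T\}$ at which a leaf begins. Each $t\in\mathcal J$ is the first point of the right half of an active block of level $\ell(t)$, and distinct $t$ give distinct blocks. Hence (A.10) gives
$$
\sum_{t\in\mathcal J}\{1+(\ell(t)-r)_+\}\le CK .
$$
Put $s_t=0$ for $t\notin\mathcal J$. For $t\in\mathcal J$, let $s_t$ be the least positive integer with $2^{s_t}\sqrt{K\eta}\ge\|g_t-g_{t-1}\|$. Then $s_t\le1+\|g_t-g_{t-1}\|/\sqrt{K\eta}$. The variation of $g$ is at most $V$, so
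$$
\sum_ts_t\le|\mathcal J|+V/\sqrt{K\eta}\le CK .
$$
Thus $|\lambda|\le CK$. The increments of $g-f_1$ vanish outside $\mathcal J$, so $\|g-f_1\|_\lambda^2\le d|\mathcal J|\le CdK$. Since $K\le1+A$, the lemma follows. ∎

**Lemma 12 (Standard inequalities).** *Let $\mathcal H$ be a subset of a Euclidean space with $0\in\mathcal H$ and $\sup_{h\in\mathcal H}\|h\|\le r$. For a random vector $\zeta$ with independent entries, let $S=\sup_{h\in\mathcal H}\langle\zeta,h\rangle$. Below, $C$ is absolute.*

*(a) An $n\times n$ standard normal matrix $G$ satisfies $E\|G\|_{\rm op}^2\le Cn$.*

*(b) For $u>0$, the set $\mathcal H$ is covered by at most $\exp\{C\omega(\mathcal H)^2/u^2\}$ sets of diameter at most $u$.*

*(c) If the entries of $\zeta$ are $\mathcal N(0,\varsigma^2)$, then $\log Ee^S\le\varsigma\,\omega(\mathcal H)+\varsigma^2r^2/2$.*

*(d) Suppose the entries of $\zeta$ are centered, bounded by one, and of variance at most $\varsigma^2$, and that $\|h\|_\infty\le b$ on $\mathcal H$. Let $\mathsf N(u)$ be the covering number of $\mathcal H$ by sup-norm balls of radius $u$. Then, with $C_b$ depending only on $b$,*
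$$
ES\le C\Big\{\varsigma\,\omega(\mathcal H)+\int_0^\infty\log\mathsf N(u)\,du\Big\},\qquad \log Ee^S\le C_b\,(ES+\varsigma^2r^2).
$$

Part (a) and Sudakov's inequality (b) are in Vershynin (2018, Sections 4.4 and 7.4). Part (c) is Gaussian concentration (Boucheron et al., 2013, Theorem 5.5).

For the first bound in (d), Bernstein's inequality verifies the increment condition of the chaining theorem with two distances (Talagrand, 2014, Theorem 2.2.23). That theorem gives $ES\le C\{\varsigma\gamma_2(\mathcal H,\|\cdot\|)+\gamma_1(\mathcal H,\|\cdot\|_\infty)\}$ in terms of Talagrand's functionals. The first functional is at most $C\omega(\mathcal H)$ by the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1). The second is at most a constant times the entropy integral. The second bound in (d) is Theorem 1.1(a) of Klein and Rio (2005), applied to $S/b$ at the argument $b$.
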